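# WHEN β-VAE CODECS REACH SHANNON'S FRONTIER: GAUSSIAN RIGIDITY AND LOCAL FLATNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sweep of β-VAEs traces a rate–distortion frontier, but it need not be Shannon's. We study when it is, for squared error and sources in $\mathbb R^n$ with finite variance. Encoders are Gaussian, while the latent dimension, the decoder and the prior density are unrestricted. At a fixed β, the gap to Shannon's bound is zero if and only if a linear codec already attains the bound. For a bounded source the gap is therefore positive unless rate zero is optimal. As β → 0 the answer is geometric. The excess loss can be made to vanish in probability along a density-one subset of a geometric β-grid if and only if the source is asymptotically flat along such a subset. For compactly supported sources that are doubling and reverse doubling, the gap in the expected objective tends to zero if and only if the source is asymptotically flat. In that case diagonal-Gaussian codecs attain the limit while generating the source law exactly. For Ahlfors regular sources, non-integer dimension keeps the gap bounded away from zero as β → 0, and summable gaps force rectifiability.

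## 1 INTRODUCTION

Vary β, train a β-VAE for each value, and the measured rates and distortions form a curve. Recent work on rate–distortion dictionaries [1] asks which points of this curve a deployment should keep. It makes three observations about the curve itself. The Gaussian family pays a slack in rate. A richer prior would reduce the slack. And at high rate the aggregate posterior leaves the prior, so that reconstruction improves at the expense of generation.

Each of these could be an effect of small networks and imperfect training, or a limit of Gaussian encoding. The difference matters, because no choice of dictionary recovers what every candidate has lost. So we give the codec unlimited capacity, the true source law and a global optimizer, and ask: for which sources does its frontier reach the rate–distortion function?

At high rate the answer is a form of the manifold hypothesis. Magnify the source around a typical point until the permitted distortion has unit size. The codec can be asymptotically optimal when the magnified source looks like Lebesgue measure on a subspace. Smoothness assumptions of this kind are commonly used as sufficient conditions. We show that flatness is also necessary.

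**Our approach: compare neighboring inputs.** Nearly optimal codecs need not converge, since their latent dimensions may diverge. But the log-likelihood ratio between the encodings of two inputs is a scalar. Gaussian encoding makes it quadratic in the latent, and near-optimality makes it almost linear in the reconstruction. Optimality also gives the reconstruction light tails, which rules out any chi-square component. The reconstruction is therefore locally Gaussian. Imposing this at many scales leaves only flat measures.

**Contributions.**

1. **Rigidity at every β.** For a finite-variance source, zero gap is equivalent to Shannon-optimality of a linear codec (Theorem 1).
2. **A high-rate characterization.** For every such source, vanishing excess in probability at most scales is equivalent to flatness at most scales (Theorem 2). Under two-sided volume growth bounds, the equivalence holds for the expected objective and for all scales (Theorem 3).
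3. **Reconstruction together with generation.** For flat sources with these growth bounds, diagonal-Gaussian codecs are asymptotically optimal while generating the source exactly (Theorem 3).
4. **Geometry from the loss.** For Ahlfors regular sources, non-integer dimension forces a persistent gap under every prior, and summable gaps imply rectifiability (Theorem 4).

**Related Work.** The rate–distortion reading of β-VAEs [2] is due to [3], and [4] uses them to bound rate–distortion functions numerically. Linear VAEs recover probabilistic PCA [5] and the Gaussian rate–distortion curve [6]. Dai and Wipf [7] construct asymptotically exact VAEs for densities on smooth manifolds; see also [8]. The small-noise behavior of smooth decoders is studied in [9, 10]. These works assume smooth structure, whereas our converse derives flatness.

The closest precedent for Theorem 1 is [11]. It shows that an exactly tight ELBO with exponential-family encoder and decoder forces a generalized linear model, and our comparison of log-likelihood ratios has the same algebraic core. We treat an infimum over unbounded latent dimension, add Shannon optimality to remove the quadratic part, and localize the conclusion. Exact source–channel matching is the subject of [12], and [13] gives the leading-order rate of fractal sources.

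Our tools are Csiszár's optimality conditions [14], pointwise redundancy [15], limits of Gaussian quadratic forms [16], tangent measures [17, 18], and the scale invariance of tangent distributions [19].

## 2 Gaussian Codecs and the Shannon Reference

Throughout, $X\sim P$ takes values in $\mathbb R^n$, $\mathbb E|X|^2<\infty$, and logarithms are natural.

**Encoder, decoder, prior.** A *Gaussian codec* consists of a latent dimension $d$, a prior $p$ with positive density on $\mathbb R^d$, a measurable family of nondegenerate Gaussian laws $q_x$, and a Borel decoder $g:\mathbb R^d\to\mathbb R^n$. Reconstruction returns $g(T)$ with $T\sim q_X$. Generation produces the law $\nu=g_\#p$. The codec is *standard* if $p$ is Gaussian and all covariances are diagonal, as in [1].

**Distortion and rate.** Write $\beta=2s^2$, and call $s$ the *scale*. The realized loss is

$$\ell(x,t)=\log\frac{dq_x}{dp}(t)+\frac{|x-g(t)|^2}{2s^2}.$$

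Its mean is the β-VAE objective in nats, $\bar R+D/\beta$, where $\bar R=\mathbb E\,D_{\rm KL}(q_X\|p)$ and $D=\mathbb E|X-g(T)|^2$.

Put $\varphi_s(u)=e^{-|u|^2/2s^2}$ and $\varphi=\varphi_1$. By the Gibbs variational formula, Shannon's value for the same objective is

$$F(s)=\inf_{Y}\Big\{I(X;Y)+\frac{\mathbb E|X-Y|^2}{2s^2}\Big\}=\inf_{\nu}\ -\mathbb E\log(\varphi_s*\nu)(X),\tag{1}$$

where $\nu$ ranges over probability measures.

**Proposition 1** (Optimality conditions [14]). *The last infimum is attained by some $\nu_*$. With $f_*=\varphi_s*\nu_*$ and $\lambda=P/f_*$, we have $c:=\varphi_s*\lambda\le1$ everywhere.*

*Proof.* By Fatou's lemma, $\mathbb E\log(\varphi_s*\nu)(X)$ is upper semicontinuous on the vaguely compact set of subprobability measures. A maximizer exists and has mass one. Comparison with $(1-\epsilon)\nu_*+\epsilon\delta_y$ gives $\mathbb E\log(1-\epsilon+\epsilon\varphi_s(X-y)/f_*(X))\le0$. Divide by $\epsilon$ and apply Fatou's lemma again. □

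**Two measures of the gap.** The *excess* of a codec is $\rho=\ell(X,T)+\log f_*(X)$. Then $\mathbb E\rho=\bar R+D/\beta-F(s)$ and $\mathbb Ee^{-\rho}=\int c\,d\nu\le1$. Set

$$h:=2\,\mathbb E[1-e^{-\rho/2}]=\mathbb E(1-e^{-\rho/2})^2+\int(1-c)\,d\nu.\tag{2}$$

Along a sequence of codecs, $h\to0$ if and only if $\rho\to0$ in probability, and it is enough that $\max(\rho,0)\to0$ in probability. Define

$$\Gamma(s)=\inf\mathbb E\rho,\qquad H(s)=\inf h$$

over Gaussian codecs, and define $\Gamma^\circ,H^\circ$ likewise over standard codecs. Since $2(1-e^{-\rho/2})\le\rho$,

$$0\le H\le\Gamma\le\Gamma^\circ,\qquad H\le H^\circ\le\min(\Gamma^\circ,2).$$

Thus $\Gamma$ is the vertical distance between the supporting lines of slope $-1/\beta$ of the two frontiers. A lower bound on $H$ is stronger, because it cannot be caused by rare events.

## 3 A Fixed Operating Point: Gaussian Rigidity

**Theorem 1** (Zero gap forces a linear codec). *For each $s>0$ the following are equivalent.*

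1. *$\Gamma(s)=0$.*
2. *$H(s)=0$.*
3. *A Gaussian law, possibly degenerate, attains the last infimum in (1).*
4. *A standard codec with affine decoder, affine encoder mean and constant encoder covariance attains $F(s)$.*

*In this case the orthogonal projection of $X$ onto the support of that Gaussian law is Gaussian, with the same support. Moreover, $\Gamma$ vanishes along a sequence $s_j\to0$ if and only if $P$ is Gaussian.*

For a bounded source, such as a distribution of images, that support must be a point. Hence $\Gamma(s)>0$ whenever a constant reconstruction is not Shannon-optimal. No prior density, decoder or latent dimension closes the gap.

## 4 The High-Rate Limit: Local Flatness

A positive gap may still tend to zero with $s$. Let $m_s=\varphi_s*P$, and define the *blow-up* of the source by

$$\mu_{x,s}(A)=P(x+sA)/m_s(x).$$

The probability measure $\varphi\mu_{x,s}$ is the source seen through a Gaussian window. For Lebesgue measure on a linear subspace $V$, this view would be the standard Gaussian $\gamma_V$ on $V$.

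**Definition 1** (Flatness). With $d_{\rm BL}$ the bounded-Lipschitz metric, let

$$\alpha(x,s)=\min_V d_{\rm BL}(\varphi\mu_{x,s},\gamma_V),\qquad \alpha(s)=\mathbb E\,\alpha(X,s).$$

The minimum is over all linear subspaces. Define $\alpha^\circ$ in the same way with $\dim V\ge1$. The source is *asymptotically flat* if $\alpha(s)\to0$ as $s\to0$.

The subspace and its dimension may vary with the point and the scale. We say that a quantity *vanishes at most scales* if it tends to zero along $s=2^{-j}$, for $j$ in some set of natural density one. For bounded nonnegative quantities this means that the Cesàro averages tend to zero.

**Theorem 2** (Characterization for all finite-variance sources).

1. *$H$ vanishes at most scales if and only if $\alpha$ does.*
2. *If $P$ is not a point mass, $H^\circ$ vanishes at most scales if and only if $\alpha^\circ$ does.*

In this sense, all that a learned prior adds is the ability to serve zero-dimensional pieces of the source.

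Call $P$ *regular* if it has compact support and, for some $a,b,C>0$,

$$C^{-1}(R/r)^a\le\frac{P(B(x,R))}{P(B(x,r))}\le C(R/r)^b\qquad(x\in\operatorname{supp}P,\ 0<r\le R\le1).\tag{3}$$

These are the reverse-doubling and doubling conditions. They hold if $P$ is *Ahlfors $a$-regular*, meaning compactly supported with $P(B(x,r))\asymp r^a$ on its support for $r\le1$, where $a>0$. Examples include the Cantor measure, and densities bounded above and below on compact $C^1$ submanifolds of positive dimension.

**Theorem 3** (Characterization for the expected objective). *For a regular source, the following are equivalent as $s\to0$:*

$$H(s)\to0,\qquad\Gamma(s)\to0,\qquad\Gamma^\circ(s)\to0,\qquad\alpha(s)\to0.$$

*When they hold, there are standard codecs with $n+1$ latent coordinates such that $\mathbb E\rho\to0$ and $g_\#p=P$ exactly.*

Let $\bar q$ be the aggregate posterior. Since $\bar R=I(X;T)+D_{\rm KL}(\bar q\|p)$, we have $D_{\rm KL}(\bar q\|p)\le\mathbb E\rho$. So for regular flat sources the objective forces neither a high-rate prior mismatch nor a loss in generation.

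**Theorem 4** (Fractals, rectifiability and atoms).

1. *If $P$ is Ahlfors $a$-regular and $a$ is not an integer, then $\liminf_{s\to0}H(s)>0$.*
2. *If $P$ is Ahlfors $a$-regular and $\sum_jH(2^{-j})<\infty$, then $a$ is an integer and $P$ is carried by countably many Lipschitz images of $\mathbb R^a$.*
3. *If $P$ has an atom and is not a point mass, then $\liminf_{s\to0}H^\circ(s)>0$.*

*The same statements follow with $\Gamma,\Gamma^\circ$ in place of $H,H^\circ$.*

Appendix A proves the local rigidity statement behind all four theorems. Appendix B derives the converses, and Appendix C constructs the codecs.

## 5 Conclusion

Under squared error, Gaussian codecs reach Shannon's frontier at a fixed β only when a linear codec does. For regular sources they approach it at high rate exactly when the source is asymptotically flat, and exact generation then costs nothing in the limit. Our lower bounds come from compactness and have no explicit constants. The constructed decoders are discontinuous, and we make no claim that training finds them. Without volume growth bounds, we prove sufficiency of flatness only in probability.

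## A Local Rigidity

Let $w(u)=(1+|u|)^{-n-1}$, so that $w(x)\le(1+|x-y|)^{n+1}w(y)$. Call a measure *tempered* if it integrates $w$. Write $\mu_j\Rightarrow\mu$ for vague convergence with $\sup_j\int w\,d\mu_j<\infty$. It implies that $\varphi_t\mu_j\to\varphi_t\mu$ weakly and that $\varphi*\mu_j\to\varphi*\mu$ locally uniformly.

**Definition 2** (Generalized Gaussian). A *generalized Gaussian* is a positive multiple of $e^{-\langle y-y_0,A(y-y_0)\rangle/2}\,\mathrm{Leb}_V(dy)$. Here $V$ is an affine subspace containing $y_0$, and $A\succeq0$ acts on $V-y_0$. Point masses are included.

Equivalently, it is a nonzero tempered measure whose product with a translate of $\varphi$ is a multiple of a Gaussian law. Indeed, such a measure has a quadratic log-density on some $V$. A quadratic that is unbounded above grows at least linearly along a half-infinite tube, which temperedness forbids. It follows that the class is closed under nonzero $\Rightarrow$ limits.

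**Definition 3** (Matched measure). A measure $\mu$ is *matched at scale $t$* by $(\nu,\lambda)$ if $\mu=(\varphi_t*\nu)\lambda$, where $\nu$ is a generalized Gaussian on some $V$, and $\lambda$ is a measure with $\varphi_t*\lambda\le1$ everywhere and equality on $V$.

**Lemma 1** (Matched measures).

1. *If $\mu$ is matched at scale $t$, then $\mu=\int k_y\,\nu(dy)$ for probability measures $k_y$ with $\int e^{|x-y|^2/4t^2}k_y(dx)\le C_n$. In particular, $\mu$ and $\nu$ have equal mass.*
2. *The projection of $\mu$ onto $V$ is $\nu$ convolved with the centered Gaussian of covariance $t^2I$ along $V$.*
3. *A tempered measure matched at scales $t_i\to0$ is a generalized Gaussian.*

*Proof.* (1) Take $k_y(dx)=\varphi_t(x-y)\lambda(dx)$ for $y\in V$. Since $\varphi_t*\lambda\le1$, every ball of radius $t$ has $\lambda$-mass at most $e^{1/2}$. This gives the moment bound.

(2) Assume $t=1$ and $0\in V$, and let $\Pi$ be the projection. For $y\in V$ we have $\varphi(x-y)=\varphi(\Pi x-y)\varphi(x-\Pi x)$. Thus $\lambda'=\Pi_\#(\varphi(x-\Pi x)\lambda)$ satisfies $\varphi*\lambda'=1$ on $V$. This says that $\varphi\lambda'$ has the Laplace transform of $\gamma_V$. So $\lambda'=(2\pi)^{-\dim V/2}\mathrm{Leb}_V$, and $\Pi_\#\mu=(\varphi*\nu)\lambda'$ is as claimed.

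(3) Let $\nu_i$ be the matching measures, with $t_i\le1$. By (1), $\int w\,dk_y\ge w(y)/C$, so $\int w\,d\nu_i\le C\int w\,d\mu$. A compactly supported Lipschitz function $\psi$ satisfies $|\psi(x)-\psi(y)|\le C_\psi|x-y|(w(x)+w(y))$. Hence $|\int\psi\,d\mu-\int\psi\,d\nu_i|\le C_\psi' t_i\int w\,d\nu_i$, and $\nu_i\Rightarrow\mu$. □

The next lemma is a special case of the classical description of limits of quadratic forms [16].

**Lemma 2** (Quadratic limits). *Let $Z_j$ be polynomials of degree at most two in Gaussian vectors of arbitrary dimensions, converging in law to $Z$. Then their means and variances converge to those of $Z$. If $\mathbb Ee^{\theta Z}<\infty$ for all real $\theta$, then $Z$ is Gaussian, possibly constant.*

*Proof.* Hypercontractivity gives $\mathbb EZ_j^4\le81(\mathbb EZ_j^2)^2$. By the Paley–Zygmund inequality, tightness bounds the second moments, and hence the fourth. This proves the first claim.

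Diagonalize $Z_j-\mathbb EZ_j=\sum_l[b_{jl}G_l+c_{jl}(G_l^2-1)]$, with independent standard normals $G_l$ and $|c_{j1}|$ maximal. For $r\ge3$ the $r$-th cumulant is at most $C_r|c_{j1}|^{r-2}\operatorname{Var}Z_j$ in absolute value. So $Z$ is Gaussian if $c_{j1}\to0$. Otherwise, passing to a subsequence represents $Z$ as $bG+c(G^2-1)$ plus an independent variable, with $c\ne0$. Then $\mathbb Ee^{Z/c}=\infty$. □

**The defect measure.** Given a codec, put $u=e^{-\rho/2}$, $e(x)=\int(1-u)^2dq_x$, and

$$\Delta=eP+(1-c)\nu.$$

By (2), $\Delta$ has total mass $h$. Let $f=\varphi_s*\nu$, and let $\pi_x(dt)=\varphi_s(x-g(t))p(dt)/f(x)$ be the decoder's exact posterior. Then $u^2q_x=(f/f_*)(x)\,\pi_x$. Since $|1-u^2|\le2|1-u|+(1-u)^2$,

$$|P-f\lambda|(A)\le2\sqrt{P(A)\Delta(A)}+\Delta(A),\qquad\|q_x-\pi_x\|_1\le4\sqrt{e(x)}+2e(x).\tag{4}$$

In particular, $f\lambda\le2P+2\Delta$.

**Proposition 2** (Local rigidity). *Take Gaussian codecs at scales $s_j$, points $x_j$, and numbers $a_j>0$. Push the corresponding $P,\nu,\Delta,\lambda$ forward by $x\mapsto(x-x_j)/s_j$, and divide the first three by $a_j$. Call the results $P_j,\nu_j,\Delta_j,\lambda_j$. Suppose that*

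$$P_j\Rightarrow\mu\ne0,\qquad\int w\,d\Delta_j\to0.$$

*Then $\mu$ is matched at scale $1$ by a subsequential vague limit $(\nu,\lambda)$ of $(\nu_j,\lambda_j)$. If, in addition, the priors are Gaussian, $s_j\to0$ and $\mu$ is a point mass, then $P$ is a point mass.*

*Proof.* Write $f_j=\varphi*\nu_j$ and $c_j=\varphi*\lambda_j\le1$.

*Step 1: compactness.* Unit balls have $\lambda_j$-mass at most $e^{1/2}$. So there is $R_0=R_0(n)$ such that $c_j(y)\ge1/2$ implies $\lambda_j(B(y,R_0))\ge1/4$.

Let $B$ be a unit ball and $B'$ the concentric ball of radius $R_0+1$. If $c_j<1/2$ on $B$, then $\nu_j(B)\le2\Delta_j(B)$. Otherwise $\lambda_j(B')\ge1/4$, while $f_j\ge\nu_j(B)/C$ on $B'$. In both cases (4) gives

$$\nu_j(B)\le C(P_j+\Delta_j)(B').$$

Thus $\int w\,d\nu_j$ is bounded. Pass to a subsequence with $\nu_j\Rightarrow\nu$ and $\lambda_j\Rightarrow\lambda$. Then $f_j\to f=\varphi*\nu$ and $c_j\to c=\varphi*\lambda$ locally uniformly.

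By (4), $\mu=f\lambda$, so $\nu\ne0$ and $\operatorname{supp}\mu=\operatorname{supp}\lambda$. Since $(1-c_j)\nu_j\le\Delta_j$, we have $c=1$ on $\operatorname{supp}\nu$. Each $y\in\operatorname{supp}\nu$ maximizes $c$, and $\nabla c(y)=0$ reads $y=\int x\,\varphi(x-y)\lambda(dx)$. Hence $\nu$ is carried by the affine hull $W$ of $\operatorname{supp}\mu$.

*Step 2: neighboring inputs.* Choose $z_0,\dots,z_r\in\operatorname{supp}\mu$ that affinely span $W$. Every fixed ball around $z_i$ eventually has $P_j$-mass bounded below, and its $\Delta_j$-mass tends to zero. So there are rescaled inputs $z_i^j\to z_i$ at which $e\to0$. Write $q_i,\pi_i$ for their encoders and posteriors, suppressing $j$. By (4), $\|q_i-\pi_i\|_1\to0$.

Let $Y=(g(T)-x_j)/s_j$. Under $\pi_0$ its law is $\varphi(z_0^j-y)\nu_j(dy)/f_j(z_0^j)$, which converges weakly to

$$\kappa(dy)=\varphi(z_0-y)\nu(dy)/f(z_0).$$

Since $\nu$ is tempered, $\kappa$ has all exponential moments. Also

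$$\log\frac{d\pi_i}{d\pi_0}=\langle z_i^j-z_0^j,Y\rangle+b_i^j$$

with convergent constants $b_i^j$. This variable is tight under $\pi_0$, so events of vanishing $\pi_i$-probability have vanishing $\pi_0$-probability. Now $\log(dq_i/d\pi_i)\to0$ in $\pi_i$-probability. The same therefore holds in $\pi_0$-probability and in $q_0$-probability.

Consequently, for any real $\theta_1,\dots,\theta_r$, the variable

$$\sum_i\theta_i\Big(\log\frac{dq_i}{dq_0}(T)-b_i^j\Big),\qquad T\sim q_0,$$

converges in law to $\langle\sum_i\theta_i(z_i-z_0),y\rangle$ with $y\sim\kappa$. It is a quadratic polynomial in a Gaussian vector, so the limit is Gaussian by Lemma 2. As $\kappa$ is carried by $W$, it is a Gaussian law. Hence $\nu$ is a generalized Gaussian and $\mu$ is matched.

*Step 3: point masses.* Suppose that $\mu$ is a point mass and the priors are Gaussian. Then $\nu$ is carried by the same point, and has the same mass $M$. We have $d\pi_0/dp=\varphi(z_0^j-Y)/(a_jf_j(z_0^j))$, so

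$$\log\frac{dq_0}{dp}+\log(a_jM)\to0\quad\text{in }q_0\text{-probability}.$$

By Lemma 2, its mean and variance tend to zero. Choose coordinates with $p=\mathcal N(0,I)$ and $q_0=\mathcal N(v,\Sigma)$. The variance is $\frac12\|\Sigma-I\|_F^2+v^\top\Sigma v$. When it tends to zero, so does

$$D_{\rm KL}(q_0\|p)=\tfrac12\big(|v|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma\big),$$

whatever the dimension. Hence $a_jM\to1$. For a fixed large $R$ this gives $P(B(x_j,Rs_j))\to1$. If $s_j\to0$, then $P$ is a point mass. □

## B The Converse Theorems

### B.1 Proof of Theorem 1

The implications (4) ⇒ (1) ⇒ (2) are immediate.

Assume (2). Apply Proposition 2 with $s_j=s$, $x_j=0$, $a_j=1$ and codecs with $h\to0$. It shows that $P$ is matched at scale $s$ by some $(\nu,\lambda)$, where $\lambda=P/f_*$. By Lemma 1, $\nu$ has mass one, so it is a Gaussian law. The identity $P=(\varphi_s*\nu)\lambda$ gives $\varphi_s*\nu=f_*$ $P$-almost everywhere. This proves (3).

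Assume (3). Write the optimal law as that of $g(T)=y_0+\sum_i\sigma_iT_iv_i$, with orthonormal $v_i$ and $T$ standard normal. The posterior $\pi_x$ is Gaussian, with affine mean and constant diagonal covariance. Taking $q_x=\pi_x$ gives $\ell=-\log(\varphi_s*\nu)(x)$, which proves (4).

Proposition 1 applies to any optimizer, and $\int c\,d\nu_*=1$ forces $c=1$ on its support. So every Gaussian optimizer matches $P$. Lemma 1(2) gives the projection statement. Lemma 1(3) shows that $P$ is Gaussian if $\Gamma(s_j)=0$ with $s_j\to0$. Conversely, Gaussian sources satisfy (3) at every scale, by reverse water-filling. □

### B.2 From Small Gaps to Gaussian Blow-Ups

On a cube $Q$ of side $s$ we have $m_s\ge e^{-n/2}P(Q)$. Therefore

$$\int_Q\frac{dP}{m_s}\le e^{n/2}.\tag{5}$$

At each scale fix a codec with $h_s\le H(s)+s$ and defect measure $\Delta_s$. For statements about $H^\circ$, use standard codecs with $h_s\le H^\circ(s)+s$. Define

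$$K(x,s)=\int w\,d\mu_{x,s},\qquad\delta(x,s)=\frac1{m_s(x)}\int w\Big(\frac{y-x}s\Big)\Delta_s(dy).$$

Fubini's theorem and (5), summed over a grid of cubes, give

$$\mathbb EK(X,s)\le C_n,\qquad\mathbb E\,\delta(X,s)\le C_nh_s.\tag{6}$$

**Lemma 3** (Many scales). *Suppose that $s_j\to0$, $\mu_{x_j,s_j}\Rightarrow\mu$, and $\delta(x_j,2^{-i}s_j)\to0$ for every $i\ge0$. Then $\mu$ is a generalized Gaussian. If the priors are Gaussian and $P$ is not a point mass, its support has positive dimension.*

*Proof.* We have $\int\varphi\,d\mu=1$. Apply Proposition 2 at the scales $2^{-i}s_j$, with $a_j=m_{s_j}(x_j)$. Its hypotheses hold because $w(2^iu)\le w(u)$ and $a_j\ge m_{2^{-i}s_j}(x_j)$. Thus $\mu$ is matched at every scale $2^{-i}$, and Lemma 1(3) applies. The last claim is the last part of Proposition 2. □

### B.3 Necessity in Theorems 2 and 3

*Theorem 2.* Suppose that $H$ vanishes at most scales. Let $S_L$ be uniform on $\{2^{-1},\dots,2^{-L}\}$ and independent of $X$, and put $M_L=\mu_{X,S_L}$. By (6), the variables $K(X,S_L)$ are tight, and hence so are the random probability measures $\varphi M_L$. Also $S_L\to0$ and $\delta(X,2^{-i}S_L)\to0$ in probability, for each $i$.

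Given any subsequence, pass to a further one along which all these variables, together with $X$, converge jointly in law. By Skorokhod's representation we may assume that they converge almost surely. Then $M_L\Rightarrow M$, and by Lemma 3, $M$ is almost surely a generalized Gaussian. Let $V$ and $A$ be its parameters.

Let $\mathcal D$ dilate a measure by the factor $2$ and renormalize its $\varphi$-integral to one. Then $\mathcal D\mu_{x,s}=\mu_{x,s/2}$, so the laws of $M_L$ and $\mathcal DM_L$ differ by $O(1/L)$ in total variation. Since $\mathcal D$ respects $\Rightarrow$ limits, $M$ and $\mathcal DM$ have the same law.

But $\mathcal D$ divides $\|A\|$ by four and doubles $\operatorname{dist}(0,V)$. Both variables are finite, so both must vanish almost surely. Hence $\varphi M=\gamma_V$, and $\mathbb E\,\alpha(X,S_L)\to0$ by bounded convergence.

If $H^\circ$ vanishes at most scales and $P$ is not a point mass, Lemma 3 also gives $\dim V\ge1$. So $\mathbb E\,\alpha^\circ(X,S_L)\to0$. □

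*Theorem 3.* Suppose that $P$ is regular and $H(s)\to0$. Replace $S_L$ by any deterministic sequence tending to zero. As above, every limit $M$ is almost surely a generalized Gaussian.

The upper bound in (3) implies that $0\in\operatorname{supp}M$, and that $M(B(y,2))/M(B(y,1))$ is bounded over $y\in\operatorname{supp}M$. If $A\ne0$, this ratio diverges as $y\to\infty$ along an eigenvector with positive eigenvalue. Hence $\varphi M=\gamma_V$, and $\alpha(s)\to0$. □

### B.4 Proof of Theorem 4

If $P$ is Ahlfors $a$-regular, then $a\le n$, and $K(x,s)$ is bounded for $x\in\operatorname{supp}P$ and $s\le1$. Every limit $\mu$ of such blow-ups with $s\to0$ satisfies $\mu(B(y,R))\asymp R^a$ for all $y\in\operatorname{supp}\mu$ and $R>0$. Its support contains $0$.

(1) Suppose that $H(s_j)\to0$ with $s_j\to0$. By (6), there are $x_j\in\operatorname{supp}P$ with $\delta(x_j,s_j)\to0$. By Proposition 2, a limit $\mu$ of $\mu_{x_j,s_j}$ is matched at scale $1$. The matching measure satisfies $\nu(B(0,R))\asymp R^{\dim\ker A}$ as $R\to\infty$. Lemma 1(1) gives

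$$\tfrac12\nu(B(0,R-C))\le\mu(B(0,R))\le\nu(B(0,2R))+O(1).$$

Thus $a=\dim\ker A$ is an integer.

(2) By (6), $\sum_j\delta(x,2^{-j})<\infty$ for $P$-almost every $x$. At such a point, Lemma 3 shows that every limit of dyadic blow-ups is a generalized Gaussian. As in B.3, it is a multiple of Lebesgue measure on a linear subspace, whose dimension must be $a$. Every tangent measure at $x$ is a multiple of a dilate of such a limit.

Now apply the Marstrand–Mattila criterion [18, Chapter 16]. It states that a Radon measure with positive lower and finite upper $a$-density almost everywhere is $a$-rectifiable if, almost everywhere, all its tangent measures are multiples of Lebesgue measure on $a$-dimensional subspaces.

(3) At an atom $x$, the blow-ups converge in the sense of $\Rightarrow$ to the unit mass at $0$, and $\delta(x,s)\le h_s/P(\{x\})$. If $H^\circ(s_j)\to0$ with $s_j\to0$, Proposition 2 makes $P$ a point mass. □

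## C Optimal Codecs for Flat Sources

**Proposition 3** (Achievability). *Let $s_j\to0$.*

1. *If $\alpha(s_j)\to0$, there are Gaussian codecs at these scales with $d=n+1$, $g_\#p=P$ and $h\to0$.*
2. *If $\alpha^\circ(s_j)\to0$, they can be chosen standard.*
3. *If, further, $P$ has compact support and satisfies the lower bound in (3), they can be chosen standard with $\mathbb E\rho\to0$.*

This completes Theorem 2. It also completes Theorem 3. Indeed, (3) gives $P(B(x,Rs))\ge2P(B(x,s))$ for a fixed $R$, all small $s$ and all $x\in\operatorname{supp}P$. So $\varphi\mu_{x,s}$ stays away from the unit mass at $0$, and $\alpha\to0$ implies $\alpha^\circ\to0$.

For the proof, rescale space so that $s_j=1$, suppress $j$, and write $m=\varphi*P$. By Markov's inequality there is a set $G$ with $P(G)\to1$ on which $\alpha(x,1)\to0$ uniformly. In cases 2 and 3, use $\alpha^\circ$ to define $G$. Up to rotation and subsequences, blow-ups at points of $G$ converge vaguely to $(2\pi)^{-r/2}\mathrm{Leb}_V$, where $r=\dim V$.

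### C.1 The Shannon Reference

**Lemma 4.** $\mathbb E|\log f_*(X)-\log m(X)|\to0$.

*Proof.* We first show that

$$\sup_y\int_G\varphi(x-y)\frac{P(dx)}{m(x)}\le1+o(1).\tag{7}$$

Take any sequence $y_j$. By (5), the tails of the integral are uniformly small. So it tends to zero if $\operatorname{dist}(y_j,G)\to\infty$.

Otherwise, pass to a subsequence and place the origin at a point of $G$ within bounded distance of $y_j$. We may assume that $y_j\to y$ and that the blow-ups $\mu_j$ converge vaguely to $\mu=(2\pi)^{-r/2}\mathrm{Leb}_V$. We have $P/m=\mu_j/(\varphi*\mu_j)$, and $\varphi*\mu_j\ge\varphi*\mu-o(1)$ uniformly on compact sets. Since $\varphi*\mu=1$ on $V$, the upper limit of the integral is at most $(\varphi*\mu)(y)\le1$. This proves (7).

Let $Z=f_*(X)/m(X)$. Integrating (7) against $\nu_*$ gives $\mathbb E[Z1_G]\le1+o(1)$. Likewise (5) gives $\mathbb EZ\le C_n$. Also $\mathbb EZ^{-1}=\int c\,dP\le1$. Hence $\mathbb E[(Z+Z^{-1}-2)1_G]\to0$, so $Z\to1$ in probability. The bounds on $\mathbb EZ^{\pm1}$ make $\log Z$ uniformly integrable. □

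It remains to build codecs whose loss is asymptotically at most $-\log m(X)$.

### C.2 The Decoder

Fix a small $\eta>0$ and a large power of two $L$. We let $j\to\infty$, then $L\to\infty$, then $\eta\to0$, and finish with a diagonal choice. The symbol $o(1)$ refers to the first limit, and is uniform over cubes and boxes. Constants may depend on $\eta$ and on the original source, but not on $L$ or $j$.

**Boxes.** Partition space into cubes of side $L^2$. By averaging over shifts, we can arrange that $X$ lies within $2nL$ of a cube boundary with probability at most $C/L$.

Call a cube $Q$ *good* if it contains a point $x_Q\in G$ farther than $2nL$ from its boundary. Let $V$ be the affine subspace through $x_Q$ supplied by flatness, with dimension $r$ and projection $\Pi$. Tile $V$ by half-open $r$-dimensional boxes $B$ of side $L$, with a vertex at $x_Q$. Keep the boxes for which

$$B^+=\{x:\Pi x\in B,\ |x-\Pi x|\le1\}$$

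lies in $Q$. Vague convergence of the blow-up at $x_Q$ gives the following facts.

- $P(B^+)=(1+o(1))\,m(x_Q)(2\pi)^{-r/2}L^r$.
- $P(\cdot\mid B^+)$ can be coupled with the uniform law on $B$ at mean squared distance $o(1)$.
- For some $\epsilon_j\to0$, all but an $o(1)$ fraction of the mass of $Q$ lies within $\epsilon_j$ of $V$.
- If $x\in G\cap Q$ lies within $\epsilon_j$ of $V$, then $m(x)/m(x_Q)\to1$.

For the last fact, the two blow-ups differ only by a bounded translation and by this ratio. Both limits are normalized flat measures through the limit of $x$, so they coincide.

**Latent layout.** Let the prior be $\mathcal N(0,I_{n+1})$, and put $U_i=\Phi(T_i)$, where $\Phi$ is the normal distribution function. Every encoder leaves the last coordinate at its prior. The decoder uses that coordinate for all sampling below. Divide the range of $U_1$ into three zones.

- On $(0,\eta)\cup(1-\eta,1)$, the decoder samples from $P$.
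- The *reserve zone* $(\eta,2\eta)$ has an interval of length $\eta P(Q)$ for each unit cube $Q$ of the refined grid. There the decoder samples from $P(\cdot\mid Q)$.
- The *main zone* $(2\eta,1-\eta)$ has an interval of length $(1-3\eta)P(Q)$ for each cube $Q$ of side $L^2$. Within it, each kept box has a subinterval $I_B$ of length $(1-3\eta)P(B^+)$. On the remainder, the decoder samples from $P$ conditioned on the rest of $Q$.

Suppose that $r\ge1$. Let $A_B$ be the coordinatewise affine bijection from $I_B\times(0,1)^{r-1}$ onto the interior of $B$, in the axes of $B$. On the slab $\{U_1\in I_B\}$, the decoder computes $A_B(U_1,\dots,U_r)$ and applies the coupling above. If $r=0$, it samples from $P(\cdot\mid B^+)$.

Each zone generates $P$. Hence $g_\#p=P$.

### C.3 The Encoder

Call $x$ *served* if it belongs to $G$ and to some $B^+$, lies within $\epsilon_j$ of $V$, and $\Pi x$ is at least $L^{3/4}$ from the relative boundary of $B$. The last condition is empty when $r=0$. Since $\operatorname{diam}B^+\le2nL$, the facts above show that unserved inputs have probability at most $CL^{-1/4}+o(1)$. For now, encode them by the prior's unmodified law $\mathcal N(0,I_{n+1})$.

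Let $x$ be served, with $r\ge1$. Define $t\in\mathbb R^r$ by $A_B(\Phi(t_1),\dots,\Phi(t_r))=\Pi x$. Put $I_1=I_B$, and $I_i=(0,1)$ for $i\ge2$. Encode by

$$T_i=t_i+\sigma_i\xi_i,\qquad\sigma_i=\frac{|I_i|}{L\,\Phi'(t_i)}\quad(i\le r),\qquad\xi\sim\mathcal N(0,I_r),$$

and leave the other coordinates at the prior.

We have $\Phi(t_1)\in(\eta,1-\eta)$, and $\Phi(t_i)\in[L^{-1/4},1-L^{-1/4}]$ for $i\ge2$. Therefore $|t_i|\le C\sqrt{\log L}$ and $\sigma_i\le CL^{-3/4}$.

On the event $\Omega=\{|\xi|\le L^{1/8}\}$, the function $\Phi'$ changes by a factor $1+O(L^{-1/2})$ between $t_i$ and $T_i$. So the $i$-th coordinate of $A_B(U)-\Pi x$ is $\xi_i(1+O(L^{-1/2}))$, and $U$ stays in the slab. Moreover,

$$\begin{aligned}\log\frac{dq_x}{dp}(T)&=-\frac{|\xi|^2}2-\sum_{i\le r}\log\big(\sqrt{2\pi}\,\sigma_i\Phi'(T_i)\big)\\&=-\frac{|\xi|^2}2-\log m(x)-\log(1-3\eta)+O(L^{-1/2})+o(1).\end{aligned}\tag{8}$$

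The first term cancels the distortion $\frac12|A_B(U)-\Pi x|^2$ up to $O(L^{-1/4})$.

On $\Omega$, the density of $q_x$ with respect to the prior conditioned on the slab is at most $CL^r$. Replacing $A_B(U)$ by $g(T)$, and $\Pi x$ by $x$, therefore changes the distortion on $\Omega$ by $o(1)$ in mean absolute value. Thus

$$\mathbb E\Big[\big|\ell+\log m(x)+\log(1-3\eta)\big|\,1_\Omega\ \Big|\ X=x\Big]\le CL^{-1/4}+o(1).\tag{9}$$

Together with Lemma 4, this gives $\max(\rho,0)\to0$ in probability after the three limits. Part 2 follows.

For part 1, we must also treat boxes with $r=0$. Choose a Gaussian so narrow that it puts mass $1-o(1)$ on $\Phi^{-1}(I_B)$. On that interval, replace the prior density of $T_1$ by this Gaussian, truncated and rescaled to mass $|I_B|$. The generated law is unchanged. Encode served inputs by the untruncated Gaussian in $T_1$, and by the prior in the other coordinates. Then $\ell=-\log|I_B|+o(1)$ in probability, and $|I_B|=(1-3\eta+o(1))\,m(x)$. Part 1 follows.

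### C.4 Gaussian Tails and the Expected Loss

A Gaussian tail can leave its slab and decode to a point at distance of order $1/s_j$. For part 3, we order the intervals so that such errors are rare enough.

Extend the grid to a dyadic system, up to a top side length in $(1/(2s_j),1/s_j]$. In both the main and the reserve zone, order the intervals so that the descendants of each dyadic cube $Q$ fill a single interval $I(Q)$. On $I(Q)$ the decoder takes values in $Q$.

**Lemma 5** (Locality). *Consider either zone, with base side $b_0\in\{1,L^2\}$, and let $Q_0(x)$ be the base cube containing $x$. There is an integer $N(x)\ge0$, with $\Pr[N(X)>i]\le C2^{-ai/4}$, such that*

$$\operatorname{dist}(U_1,I(Q_0))\le\theta\,|I(Q_0)|\quad\Longrightarrow\quad|x-g(T)|\le Cb_0\,2^{N(x)}(1+\theta)^{2/a}.$$

*Proof.* Let $Q_i$ be the ancestor of $Q_0$ of side $2^ib_0$. Say that level $i$ *fails* if $I(Q_i)$ does not contain the $2^{ai/2}|I(Q_0)|$-neighborhood of $I(Q_0)$.

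The lower bound in (3) gives $P(Q_0)\le C2^{-ai}P(3Q_i)$. The cubes of level $i$ with $P(Q)<2^{-ai/4}P(3Q)$ have total mass at most $3^n2^{-ai/4}$. In every other cube, $P(Q_0)\le C2^{-3ai/4}P(Q_i)$. A failure there places all of $I(Q_0)$ within $C2^{-ai/4}|I(Q_i)|$ of an endpoint of $I(Q_i)$. Lengths are proportional to probabilities, so level $i$ fails with probability at most $C2^{-ai/4}$.

Let $N$ be one more than the highest failing level. Take the least $i\ge N$ with $2^{ai/2}>\theta$. If level $i$ exists, then $g(T)\in Q_i$. Otherwise the whole support has diameter at most $Cb_02^i$. In both cases $|x-g(T)|\le Cb_02^i$. □

**Served inputs.** Declare $x$ unserved also when $2^{N(x)}>L$ in the main zone. The unserved probability is now some

$$\tau\le C(L^{-1/4}+L^{-a/4})+o(1).$$

For served $x$, Lemma 5 applies with $\theta=C|\xi|$, and gives $|x-g(T)|\le CL^3(1+|\xi|)^{2/a}$. The first line of (8) holds for all $\xi$, and yields

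$$\log\frac{dq_x}{dp}(T)\le-\log m(x)+C(1+|\xi|^2).$$

So the complement of $\Omega$ contributes at most $CL^6e^{-L^{1/4}/4}$ to the conditional mean of $\ell+\log m(x)$.

**Unserved inputs.** Encode these in the reserve zone instead, with $Q_0$ and $N$ now referring to that zone. Let $\Phi(t)$ be the midpoint of $I(Q_0)$, and set

$$T_1=t+\sigma\xi,\qquad\sigma=\frac{\eta P(Q_0)}{1+N},\qquad\xi\sim\mathcal N(0,1).$$

Leave the other coordinates at the prior. The rate is at most $-\log\sigma+C$.

Since $\Phi'\le1/2$, the output lies in $Q_0$ when $|\xi|<1+N$. By Lemma 5, the expected squared error is at most

$$n+C4^N\,\mathbb E\big[(1+|\xi|)^{4/a};\,|\xi|\ge1+N\big]\le C.$$

Hence

$$\mathbb E[\ell\mid X=x]+\log m(x)\le C+\log(1+N)+\log\frac{m(x)}{P(Q_0(x))}.$$

Summing over unit cubes, as in (6), gives $\mathbb E[m(X)/P(Q_0(X))]\le C$. So the positive part of the right side has bounded second moment. By the Cauchy–Schwarz inequality, unserved inputs contribute at most $C\sqrt\tau$.

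Combining these estimates with (9) and Lemma 4,

$$\limsup_{j\to\infty}\mathbb E\rho\le-\log(1-3\eta)+CL^{-1/4}+CL^6e^{-L^{1/4}/4}+C\big(L^{-1/4}+L^{-a/4}\big)^{1/2}.$$

Let $L\to\infty$ and then $\eta\to0$. This proves part 3 of Proposition 3. □
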